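# Similarity of Information in Large Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Basak, Deb and Kuvalekar show that Concentration Along the Diagonal (CAD) is the notion of similarity that aids coordination when each agent sees one signal. We find the order that replaces it when agents see many independent draws. Signals are finite and exchangeable, every pair has full support, and marginals are fixed. Consider symmetric stay-or-run games in which coordination is possible in one state and running is dominant in the others. One distribution sustains staying at almost every empirical frequency at which another does, in all such games, if and only if its matrix of conditional beliefs is a mixture of powers of the other's, including the identity and the limit. Up to an arbitrarily small perturbation, and at almost every cost of staying, the same condition characterizes higher maximal participation at all large sample sizes. Conditional independence is a greatest element of this order. With three or more signals, almost every CAD increase strictly enlarges the minimal run in some game. We also give an index for a fixed game, and exact characterizations for many actions and for heterogeneous agents.

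## 1 Introduction

A recommendation algorithm makes people's information more alike one item at a time, but a depositor decides whether to run after seeing many items. Basak, Deb and Kuvalekar (2026), henceforth BDK, settle what similarity should mean for a single signal. They show that a CAD increase is equivalent to enlarging the set of symmetric pure equilibria in all affine private-value coordination games. They also observe, in their Appendix B.3, that more similar items need not produce more similar histories. Which changes in the similarity of individual items, then, help agents to coordinate once they have seen many?

#### Similarity and panic: An example

Take the payoffs of BDK's bank run. There are two depositors, and the state is $\theta\in\{-\frac12,\frac12,\frac32\}$. Running pays $0$. Staying pays $\theta$ if the other depositor stays and $\theta-1$ otherwise. Each depositor reads $n$ items, each low, middle or high. An item matches the state with probability $\frac12$ and takes each other value with probability $\frac14$.

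Suppose first that the depositors' items are conditionally independent. A depositor with frequencies $(0.47,0.50,0.03)$ becomes sure, as $n$ grows, that $\theta=\frac12$. She expects the other's frequencies to be $(0.25,0.50,0.25)$, and there is an equilibrium in which she stays.

Now let bad news be widely shared. In state $\frac12$, replace the joint distribution on the left with the one on the right:

$$
\frac1{160}\begin{pmatrix}10&20&10\\20&40&20\\10&20&10\end{pmatrix}
\qquad\longrightarrow\qquad
\frac1{160}\begin{pmatrix}37&2&1\\2&58&20\\1&20&19\end{pmatrix}.
$$

This is a CAD increase, so with one item it preserves every cutoff equilibrium. With many items, our depositor is still sure that $\theta=\frac12$. But she now expects the other's frequencies to be $(0.448,0.401,0.151)$, which would convince him that $\theta=-\frac12$. Running becomes her only rationalizable action.

The relevant object is the matrix $M_F$ of beliefs about another agent's item given one's own, under the distribution $F$. Let $\Pi$ be this matrix under independence. We call $F$ a *relay* of $G$ if $M_F$ is a mixture of $I,M_G,M_G^2,\dots,\Pi$. In words, one agent's item is obtained by passing the other's through $G$ a random number of times.

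Our main result, Theorem 1, concerns *run games*, in which running is dominant in every state but one. It shows that $F$ is at least as good as $G$ at preventing runs in large samples, in all symmetric binary-action run games, exactly when $F$ is a relay of $G$. Theorem 4 shows that other classes of run games change only the admissible powers. For exchangeable distributions with the same marginal and full support on pairs, the results are as follows.

| Class of run games | $F$ dominates $G$ in all of them iff $M_F$ is a mixture of |
|---|---|
| Symmetric, two actions | $I,\ M_G,\ M_G^2,\ \dots,\ \Pi$ |
| Symmetric, finitely many actions | $I,\ M_G,\ \Pi$ |
| Two heterogeneous agents who want to match binary actions | $M_G,\ M_G^3,\ M_G^5,\ \dots,\ \Pi$ |
| All finite supermodular | $M_G,\ \Pi$ |

These orders are very different from CAD. Conditional independence is a greatest element of all four. With three or more signals, almost no CAD increase is a relay. In the last row, the only improvements are moves *toward* independence.

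Two further results concern symmetric binary-action games. Theorem 2 ranks distributions within a given run game by a panic index. Theorem 3 also allows states in which staying is dominant. The only robust improvement is then to make each item public with a probability that does not depend on its content, and independent otherwise.

Throughout, the game is fixed while the sample grows. In the symmetric model, the ex ante differences that we identify in run games are exponentially small, as is usual in large-sample comparisons. Conditional on the evidence they are as large as possible. If an agent's feed is slanted without her knowledge, dependence alone can move the limiting probability that she must run from zero to one.

### 1.1 Related Literature

BDK is our starting point, and their CAD order is equivalent to an order of Meyer (1990). Gossner (2000) and Bergemann and Morris (2016) also compare information structures through equilibrium sets. Moscarini and Smith (2002) and Mu, Pomatto, Strack and Tamuz (2021) compare large samples for a single decision maker, for whom all the structures we compare are equivalent.

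Our model is that of Cripps, Ely, Mailath and Samuelson (2008). We use their insight that an agent forecasts another's frequencies through a Markov matrix that contracts; see also Samet (1998) and Cripps (2024). Frick, Iijima and Ishii (2023) rank multi-agent structures in large samples, and we borrow their use of relative entropy as the contracting quantity. Their index depends only on marginals, so it ties every pair of structures that BDK compare. Theorems 1 and 2 concern exactly these ties.

Awaya and Krishna (2025) discovered that conditionally independent signals may produce more common belief in the long run than correlated ones. The possibility of a reversal is therefore theirs. Our contribution is a necessary and sufficient condition for one dependence structure to dominate another. Rospuskova, Tamuz and Zhang (2026) study a different obstacle to coordination, created by overlapping observations on a network.

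Mixing the powers of a Markov matrix is the discrete form of subordination (Bochner, 1949). Our infection arguments descend from Rubinstein (1989).

## 2 Orders of Information Similarity

There are $N\ge2$ agents and a finite signal set $S$ with $|S|\ge2$. Until Section 4.2, every distribution on $S^N$ is exchangeable. Throughout, **the signals of any two agents have full support**.

Let $F$ and $G$ have the same marginal $\mu$. The *channel* of $F$ is the matrix

$$M_F(s,s')=F(s_j=s'\mid s_i=s).$$

Distributions on $S$ are row vectors and functions on $S$ are column vectors. We write $\|\cdot\|$ for the $\ell^1$ norm, $D$ for relative entropy, and $\Pi$ for the matrix whose rows all equal $\mu$.

A channel $M$ has positive entries. Hence $M=\rho Q+(1-\rho)\Pi$ for some $\rho\in(0,1)$ and some stochastic $Q$ with $\mu Q=\mu$. Convexity and data processing give

$$\|\nu M-\mu\|\le\rho\|\nu-\mu\|,\qquad D(\nu M\|\mu)\le\rho D(\nu\|\mu).\tag{1}$$

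In particular $M^k\to\Pi$. We set $M^\infty=\Pi$ and $\bar{\mathbb N}=\{0,1,\dots,\infty\}$.

In this notation, $F$ is a *CAD increase* of $G$ if every off-diagonal entry of $M_F$ is at most the corresponding entry of $M_G$.

### 2.1 Relays

**Definition 1 (Relay).** $F$ is a *relay* of $G$ if

$$M_F=\sum_{k\in\bar{\mathbb N}}w_kM_G^k$$

for some probability distribution $w$ on $\bar{\mathbb N}$. It is a *strict relay* if one can take $w_\infty>0$. It is a *broadcast* if $M_F=tI+(1-t)\Pi$ for some $t\in[0,1)$.

Write $F_\varepsilon=(1-\varepsilon)F+\varepsilon\mu^{\otimes N}$ for $\varepsilon\in(0,1)$. If $F$ is a relay of $G$, then $F_\varepsilon$ is a strict relay.

The definition asks for one set of weights. It is enough to find weights separately for each distribution on $S$.

**Lemma 1.** *$F$ is a relay of $G$ if and only if, for every $\nu\in\Delta(S)$, the distribution $\nu M_F$ is a mixture of the distributions $\nu M_G^k$, $k\in\bar{\mathbb N}$.*

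### 2.2 Comparing relays with CAD

**Proposition 1.**

1. *The relay relation is reflexive and transitive. A broadcast is a strict relay of every $G$, and every relay of a broadcast is a broadcast.*
2. *If $|S|=2$, every CAD increase is a relay.*
3. *If $|S|\ge3$, the channels of the CAD increases of any $G$ have positive Lebesgue measure among channels with marginal $\mu$, while the channels of its relays have measure zero.*

All proofs are in the appendix.

## 3 Relays and Coordination Equivalence

### 3.1 Binary-action games with many signals

A state $\theta$ is drawn from a finite set according to a full-support prior. Given $\theta$, there are $n$ independent draws from a distribution $F^\theta$ on $S^N$. The marginals $\mu_\theta$ differ across states. Each agent sees only her own sample $x\in S^n$, whose empirical frequency is $\nu_x$.

She then stays (action $1$) or runs (action $0$). If $A$ others stay, her net payoff from staying is

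$$d(A,\theta)-c.$$

The function $d$ is nondecreasing in $A$ and need not be affine. The cost $c$ is not one of the values of $d$. A state is a *crisis* if $d(N-1,\theta)<c$, *safe* if $d(0,\theta)>c$, and *fragile* otherwise.

**Definition 2 (Run game).** A *run game* has one fragile state $\theta^*$, at least one crisis state, and no safe state.

We compare two distributions $F$ and $G$ for the state $\theta^*$, both with marginal $\mu$. The other states and their signal distributions are part of the game and are held fixed. Thus "every run game" ranges over what a crisis looks like, as well as over payoffs and priors. "Almost every cost" refers to the interval of costs that preserve the classification of the states.

#### Equilibrium

The game is supermodular. Iterating greatest best replies from the top therefore converges to a greatest equilibrium, which bounds all rationalizable behavior from above (Milgrom and Roberts, 1990). Every iterate is symmetric and depends only on frequencies, so the same is true of the limit.

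Let $K_n(F)\subseteq S^n$ be the set of samples at which an agent stays in this equilibrium. Outside $K_n(F)$, running is her only rationalizable action. The ex ante probability of $K_n(F)$ is the *maximal participation* $\operatorname{maxP}_n(F)$. Its complement, $1-\operatorname{maxP}_n(F)$, is the *minimal run*.

Staying is *sustainable* at $\nu\in\Delta(S)$ if there is a neighborhood of $\nu$ such that, for all large $n$, every sample with frequency in that neighborhood belongs to $K_n$. Running is *forced* at $\nu$ if there is a neighborhood such that, for all large $n$, no such sample does. If an agent's items are in fact drawn independently from $\nu$, the probability that she can stay tends to one in the first case and to zero in the second.

**Definition 3 (Dominance).** $F$ *dominates* $G$ in a game if, at almost every $\nu$, running is forced under $G$ or staying is sustainable under $F$.

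### 3.2 The equivalence

For a crisis state $b$, let $\ell_b=\log(\mu/\mu_b)$, so that $\mu\ell_b>0$. An agent becomes sure of $\theta^*$ at the frequencies in

$$C=\{\nu:\nu\ell_b>0\text{ for all }b\}.$$

The closure $\bar C$ is given by the weak inequalities. Define

$$P_F=\{\nu:\nu M_F^k\ell_b\ge0\text{ for all }k\ge0\text{ and all }b\},$$

and define $P_F^\circ$ in the same way with strict inequalities. The function $M_F^k\ell_b$ converges to the positive constant $\mu\ell_b$, so only finitely many of the inequalities matter. Hence $P_F$ is a polytope, $P_F^\circ$ is open in $\Delta(S)$ and contains $\mu$, and $P_F\setminus P_F^\circ$ is null.

**Proposition 2.** *In a run game under $F$, staying is sustainable on $P_F^\circ$ and running is forced outside $P_F$.*

**Theorem 1.** *Let $F$ and $G$ have the same marginal. The following are equivalent.*

1. *$F$ is a relay of $G$.*
2. *$F$ dominates $G$ in every run game.*
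3. *$F$ dominates $G$ in every run game with two states.*
4. *For every $\varepsilon\in(0,1)$, every run game and almost every cost, $\operatorname{maxP}_n(F_\varepsilon)\ge\operatorname{maxP}_n(G)$ for all large $n$.*

*Moreover:*

- *(a) If $F$ is a strict relay of $G$, then in every run game and at almost every cost, $K_n(G)\subseteq K_n(F)$ for all large $n$.*
- *(b) If $F$ is not a relay of $G$, there is a run game in which, at almost every cost, $\operatorname{maxP}_n(F)<\operatorname{maxP}_n(G)$ for all large $n$.*

To see the idea, consider an agent with frequency $\nu$. She expects another agent to have frequency $\nu M_G$, expects him to expect $\nu M_G^2$, and so on. She can stay when none of these forecasts points to a crisis. The set $C$ is convex, so averaging the forecasts cannot create a false alarm.

Conversely, suppose $\nu M_F$ is not such an average. A hyperplane then separates it from all the forecasts under $G$, and that hyperplane is the likelihood-ratio test for some crisis. Lemma 1 turns this frequency-by-frequency condition into a single mixture.

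The statements about exact participation need a further argument. The most likely marginal types lie on the boundary of $C$, where Proposition 2 is silent. We do not determine which relays that are not strict satisfy statement 4 without the perturbation.

The payoffs in (b) are arbitrary, so they can be taken affine, as in BDK. Combining Theorem 1 with Proposition 1 gives the following.

**Corollary 1.** *In every run game and at almost every cost, conditional independence eventually has a weakly smaller minimal run than any given $G$. If $|S|\ge3$, then for every $G$ and almost every CAD increase $F$, there is a run game in which the minimal run is strictly larger under $F$ for all large $n$.*

### 3.3 Ranking distributions in a given game

Fix a run game. Let

$$Z_F=\{\nu\in\bar C:\nu M_F^k\ell_b\le0\text{ for some }k\ge1\text{ and some }b\}.$$

Up to its boundary, this is the set of frequencies at which an agent is sure that there is no crisis and must run anyway. The *panic index* is

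$$\kappa(F)=\min_{\nu\in Z_F}D(\nu\|\mu)\in(0,\infty],$$

with $\min\emptyset=\infty$. Computing it takes finitely many convex programs.

Call $G$ *nondegenerate* if $\min_{\nu\in\bar C}\nu M_G^k\ell_b\ne0$ for all $k\ge1$ and all $b$. This condition is generic. Since $M_{G_\varepsilon}^k=\Pi+(1-\varepsilon)^k(M_G^k-\Pi)$, the distribution $G_\varepsilon$ is nondegenerate for all but finitely many $\varepsilon$.

**Theorem 2.** *Fix a run game. If $\kappa(F)>\kappa(G)$ and $G$ is nondegenerate, then at almost every cost*

$$\operatorname{maxP}_n(F)-\operatorname{maxP}_n(G)=e^{-n\kappa(G)+o(n)}.$$

*In particular, the difference is positive for all large $n$.*

By (1), the panic index strictly exceeds $\min_{\nu\notin C}D(\nu\|\mu)$, the exponent of an individual's own mistakes. This is why the comparison is invisible to the index of Frick, Iijima and Ishii.

## 4 Applications

### 4.1 Which homogenization is harmless?

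A regulator may not know that she faces a run game. There may also be safe states, as in the opening example. Almost nothing of the relay order survives this uncertainty.

**Theorem 3.** *Consider the games of Section 3.1.*

1. *If $F^\theta$ is a broadcast in every fragile state, then $(F^\theta)_\theta$ dominates every $(G^\theta)_\theta$ with the same marginals in each state.*
2. *Suppose $M_F\ne M_G$. Then $F$ dominates $G$ in every game with exactly one fragile state if and only if $F$ is a broadcast. Games with at most three states suffice for necessity.*

Relabeling the actions gives the same result for the least equilibrium. In these games, what matters is whether sharing depends on content. A broadcast is harmless in the sense of Definition 3 at any intensity. Any other change in the channel, however small, forces some runs that were avoidable in some game.

### 4.2 Beyond symmetric binary-action games

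Now give each agent $i$ her own finite signal set $S_i$ and action set $\{0,\dots,m_i\}$, and drop exchangeability. Pairs of signals still have full support, and each agent's marginals $\mu_i^\theta$ differ across states. Write $M_{ij}$ for the channel from $i$ to $j$, and $\Pi_{ij}$ for that channel under independence.

The payoff $u_i(a,\theta)$ has increasing differences in $(a_i,a_{-i})$. There is a unique best reply $B_i^\theta(a_{-i})$ to every pure profile. In a *general run game*, every state but $\theta^*$ is a crisis, meaning that each $u_i$ is strictly decreasing in $a_i$.

Let $\sigma^n$ be the greatest equilibrium. Let $a_i^-(\nu)$ and $a_i^+(\nu)$ be the least and greatest limit points of $\sigma_i^n(x)$ as $n\to\infty$ and $\nu_x\to\nu$. We say that $F$ *dominates* $G$ if $a_i^-(\nu;F)\ge a_i^+(\nu;G)$ for every $i$ and almost every $\nu$. This extends Definition 3.

**Theorem 4.** *Let $F$ and $G$ have the same marginals.*

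1. *Let $F$ and $G$ be exchangeable. Then $F$ dominates $G$ in all general run games with symmetric payoffs and exchangeable signals if and only if $M_F$ is a mixture of $I$, $M_G$ and $\Pi$.*
2. *Let $N=2$. Then $F$ dominates $G$ in all binary-action general run games in which each agent's best reply in $\theta^*$ is to match the other, if and only if $M_{12}^F$ is a mixture of $\Pi_{12}$ and the matrices $(M_{12}^GM_{21}^G)^kM_{12}^G$, $k\ge0$.*
3. *$F$ dominates $G$ in all general run games if and only if, for every pair $i\ne j$, the channel $M_{ij}^F$ is a mixture of $M_{ij}^G$ and $\Pi_{ij}$.*

The identity is absent from parts 2 and 3. When a crisis can look different to different agents, making items public lets one agent foresee the other's mistakes.

This reverses the one-signal comparison completely. Suppose $G$ is exchangeable and $M_G$ has nonnegative eigenvalues, as it does when items are i.i.d. given a common factor. The mixtures in parts 2 and 3 then have trace at most that of $M_G$. A CAD increase that changes the channel strictly raises the trace. So *no* such increase dominates $G$ in either class.

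## A Appendix: Proofs

### A.1 Proofs of Lemma 1 and Proposition 1

Operators act on the right. The next lemma is a standard separating-vector argument.

**Lemma 2.** *Let $T$ be a diagonalizable operator on a finite-dimensional real space $V$, and let $R,L:V\to W$ be linear. Suppose $\ker R$ is zero or an eigenspace of $T$. Let $\mathcal G$ be a set of real functions on the spectrum of $T$. If for every $v$ there is $g\in\mathcal G$ with $vL=v\,g(T)R$, then one $g$ works for all $v$.*

*Proof.* The map $L$ vanishes on $\ker R$. On any other eigenspace $V_\lambda$, the map $R$ is injective and $vL$ is a multiple of $vR$. An operator for which every nonzero vector is an eigenvector is scalar, so $L=\gamma_\lambda R$ on $V_\lambda$.

Choose a nonzero $v_\lambda$ in each of these eigenspaces, and apply the hypothesis to $\sum_\lambda v_\lambda$. This gives $g\in\mathcal G$ with $\sum_\lambda(\gamma_\lambda-g(\lambda))v_\lambda R=0$. Since $R$ is injective on the sum of these eigenspaces, $g(\lambda)=\gamma_\lambda$ for each of them. ∎

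*Proof of Lemma 1.* Necessity is immediate. For sufficiency, let $V=\{v\in\mathbb R^S:\sum_sv(s)=0\}$, with inner product $\sum_sv(s)v'(s)/\mu(s)$. The matrix $\mu(s)M_G(s,s')$ is symmetric, so $M_G$ is self-adjoint on $V$.

Any $v\in V$ can be scaled so that $\mu+v\in\Delta(S)$. The hypothesis therefore gives $vM_F=v\,g(M_G)$, where $g(\lambda)=\sum_{k<\infty}w_k\lambda^k$ and $w$ depends on $v$. By Lemma 2 with $R=I$, one $w$ works on all of $V$. Both $M_F$ and $\sum_kw_kM_G^k$ fix $\mu$, so they are equal. ∎

The distributions on the one-point compactification $\bar{\mathbb N}$ form a weakly compact set, and $k\mapsto M_G^k$ is continuous on $\bar{\mathbb N}$. All the sets of mixtures that we use are therefore compact and convex.

*Proof of Proposition 1.* Mixtures of the $M_G^k$ are closed under products and mixtures. So are mixtures of $I$ and $\Pi$. This gives part 1.

If $|S|=2$, a channel acts on $V$ by one number, and a CAD increase moves that number toward $1$. Hence $M_F$ is a mixture of $M_G$ and $I$.

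For part 3, the matrices with unit row sums and $\mu(s)M(s,s')$ symmetric form an affine space of dimension $|S|(|S|-1)/2$. Relays fix $\mu$ and are diagonal in a fixed basis of $V$. They lie in an affine subspace of dimension $|S|-1$, which is smaller when $|S|\ge3$.

Now consider the densities $1+\sum_{i<j}\varphi(s_i,s_j)$ with respect to $\mu^{\otimes N}$, where $\varphi$ is small, symmetric and has $\mu$-mean zero in each argument. Their channels fill a neighborhood of $\Pi$. Mix these distributions, with a fixed small weight, with the perfectly correlated distribution. The result is an open set of channels whose off-diagonal entries are below those of $M_G$. ∎

We also record how to turn a separating hyperplane into a state.

**Lemma 3.** *If $\mu f>0$ and $f$ takes a negative value, then $tf=\log(\mu/\mu')$ for some $t>0$ and some full-support distribution $\mu'\ne\mu$. Consequently, if $H\subseteq\Delta(S)$ is compact, convex and contains $\mu$, and $\eta\in\Delta(S)\setminus H$, there is $\ell=\log(\mu/\mu')$ with $\eta\ell<0<\min_{\nu\in H}\nu\ell$.*

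*Proof.* The function $t\mapsto\sum_s\mu(s)e^{-tf(s)}$ equals $1$ at zero, has negative derivative there, and tends to infinity. It therefore equals $1$ at some $t>0$. Take $\mu'=\mu e^{-tf}$. For the second claim, separate $\eta$ strictly from $H$ and absorb the constant into $f$. ∎

Whenever we construct a state from its marginals, signals in that state are independent across agents.

### A.2 Proof of Proposition 2

We work with the payoffs and signals of Section 4.2, without restricting the states. This includes the model of Section 3.1. The *cell* of state $\theta$ for agent $i$ is

$$C_i^\theta=\{\nu:D(\nu\|\mu_i^\theta)<D(\nu\|\mu_i^{\theta'})\text{ for all }\theta'\ne\theta\}.$$

Cells are open and convex, $\mu_i^\theta\in C_i^\theta$, and almost every frequency lies in a cell. Let $\bar a^\theta$ be the greatest fixed point of $B^\theta$.

We use four facts.

First, Bayes' rule gives

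$$\frac{\Pr(\theta'\mid x)}{\Pr(\theta\mid x)}=\frac{\Pr(\theta')}{\Pr(\theta)}\exp\!\big(-n[D(\nu_x\|\mu_i^{\theta'})-D(\nu_x\|\mu_i^\theta)]\big).\tag{2}$$

Second, given $\theta$ and $i$'s sample $x$, the entries of $j$'s sample $y$ are independent with laws $M_{ij}^\theta(x_t,\cdot)$. Hoeffding's inequality gives

$$\Pr\big(\|\nu_y-\nu_xM_{ij}^\theta\|>\delta\mid\theta,x\big)\le2|S_j|\,e^{-2n\delta^2/|S_j|^2}.\tag{3}$$

Third, (1) holds for every $M_{ij}^\theta$, with $\mu_j^\theta$ on the left, $\mu_i^\theta$ on the right, and a common $\rho<1$.

Fourth, call a profile *self-sustaining* if it lies weakly below its greatest best reply. Such a profile lies below every iterate from the top, and hence below $\sigma^n$.

**Lemma 4.**

*(i) If $\nu\in C_i^\theta$, then*

$$B_i^\theta\big((a_j^-(\nu M_{ij}^\theta))_{j\ne i}\big)\le a_i^-(\nu)\le a_i^+(\nu)\le B_i^\theta\big((a_j^+(\nu M_{ij}^\theta))_{j\ne i}\big).$$

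*(ii) There is $r>0$, depending only on the marginals, such that $a_i^\pm(\nu)=\bar a_i^\theta$ whenever $\|\nu-\mu_i^\theta\|<r$.*

*(iii) In a general run game, the last inequality of (i) holds with $\theta=\theta^*$ at every $\nu$. Also, $a_i^+(\nu)=0$ whenever $\nu\log(\mu_i^{\theta^*}/\mu_i^b)<0$ for some crisis $b$.*

*Proof.* (i) Let $n\to\infty$ and $\nu_x\to\nu$. By (2) and (3), agent $i$ assigns probability tending to one to the following event: the state is $\theta$, and each $j$ plays between $a_j^-(\nu M_{ij}^\theta)$ and $a_j^+(\nu M_{ij}^\theta)$.

By increasing differences and uniqueness of best replies, on this event any action above the stated upper bound is worse than that bound by a fixed positive amount. The same holds for actions below the lower bound. Such actions are eventually not best replies.

(ii) Choose $r$ so that the closed ball of radius $r$ around each $\mu_i^\theta$ lies in $C_i^\theta$. Consider the profile that plays $\bar a_i^\theta$ on this ball and $0$ elsewhere. By (1), (2) and (3), an agent in her ball becomes uniformly sure that the state is $\theta$ and that all others are in theirs. The profile is therefore self-sustaining for large $n$, and $a_i^-\ge\bar a_i^\theta$ on the open ball.

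For the reverse inequality, let $\hat a_i$ be the maximum of $a_i^+$ on the closed ball. By (i) and (1), $\hat a\le B^\theta(\hat a)$. Hence $\hat a\le\bar a^\theta$.

(iii) By (3), an action above the bound is eventually worse than the bound in expectation given $\theta^*$. It is also worse in every crisis. It is therefore worse under any posterior. For the last claim, (2) shows that the posterior on $\theta^*$ vanishes. ∎

*Proof of Proposition 2.* If $\nu\in P_F^\circ$, the forecasts $\nu M_F^k$ remain in $C$ and eventually come within distance $r$ of $\mu$. Part (ii) and backward induction with (i) give $a^-(\nu)=1$.

If $\nu\notin P_F$, part (iii) gives $a^+(\nu M_F^k)=0$ for some $k$. Backward induction with (iii) then gives $a^+(\nu)=0$. ∎

By a finite covering argument, both conclusions hold uniformly on compact subsets of $P_F^\circ$ and of the complement of $P_F$.

### A.3 Comparing equilibria at finite sample sizes

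Let $E(\nu)=\min_\theta D(\nu\|\mu_\theta)$. This function is continuous and bounded, and it equals $D(\nu\|\mu)$ on $\bar C$.

**Lemma 5.** *Fix a run game and $G$. The following holds at almost every cost. Suppose $\tau>0$ and $F$ satisfy*

$$\nu M_F\in P_F^\circ\quad\text{for every }\nu\in P_G\text{ with }E(\nu)\le\tau.$$

*Then, for all large $n$, every $x\in K_n(G)$ with $E(\nu_x)\le\tau$ belongs to $K_n(F)$. In particular, $P_GM_F\subseteq P_F^\circ$ implies $K_n(G)\subseteq K_n(F)$ for all large $n$.*

*Proof.* **Step 1: Incentives under $G$ have a polynomial margin.** The set $K_n(G)$ shrinks as the cost rises, and it is a union of frequency classes. There are at most $(n+1)^{|S|}$ classes, so it changes at no more than $(n+1)^{|S|}$ costs.

Let $\eta_n=(n+1)^{-|S|-2}$. The costs $c$ for which $K_n(G)$ differs at $c$ and at $c+\eta_n$ have measure at most $(n+1)^{-2}$. By the Borel–Cantelli lemma, at almost every $c$ the two sets agree for all large $n$. Fix such a $c$. For large $n$, every type in $K_n(G)$ then gains at least $\eta_n$ from staying in the greatest equilibrium under $G$.

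Define

$$L_n=\{x\in K_n(G):E(\nu_x)\le\tau\},\qquad K=L_n\cup K_n(F).$$

For $x\in L_n$, we compare two payoffs from staying. The first is under $F$, when the others stay on $K$. The second is under $G$, when they stay on $K_n(G)$. The posterior over states is the same in both. We show that the first payoff falls short of the second by at most an exponentially small amount, uniformly over $L_n$.

**Step 2: The fragile state.** The set $X=\{\nu\in P_G:E(\nu)\le\tau\}$ is compact. Choose $\delta>0$ so that the closed $2\delta$-neighborhood of $XM_F$ in $\Delta(S)$ lies in $P_F^\circ$. For large $n$, all samples with frequency in that neighborhood belong to $K_n(F)$.

The frequencies with $E\le\tau$ at distance at least $\delta$ from $X$ form a compact set disjoint from $P_G$. Hence, for large $n$, every $x\in L_n$ has frequency within $\delta$ of $X$. Then $\nu_xM_F$ is within $\delta$ of $XM_F$.

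By (3), given $\theta^*$ and under $F$, all other agents are in $K_n(F)$ except with exponentially small probability. The payoff given $\theta^*$ is thus exponentially close to its largest possible value.

**Step 3: A crisis state $b$.** Choose $\tau'>\tau$ with $\rho\tau'<\tau$. If $D(\nu_x\|\mu_b)\ge\tau'$, then (2) shows that the posterior on $b$ is $O(e^{-n(\tau'-\tau)})$.

Otherwise, (1) gives $D(\nu_xM^b\|\mu_b)\le\rho\tau'<\tau$. By (3) and the uniform continuity of $D(\cdot\|\mu_b)$, all other agents have $E\le\tau$ except with exponentially small probability. On that event, any agent in $K_n(G)$ is in $L_n\subseteq K$. The signal distribution in state $b$ is the same in the two cases, so the loss is again exponentially small.

**Step 4: Conclusion.** The total loss is eventually smaller than $\eta_n$. Every type in $L_n$ is therefore willing to stay against $K$ under $F$. So is every type in $K_n(F)$, because $K\supseteq K_n(F)$. Staying on $K$ is thus self-sustaining, and $K\subseteq K_n(F)$. For the last claim, take $\tau\ge\max E$. ∎

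### A.4 Proof of Theorem 1

**Step 1: $(1)\Rightarrow(2)\Rightarrow(3)$, and (a).** For a relay,

$$\nu M_FM_G^k\ell_b=\sum_{j<\infty}w_j\,\nu M_G^{j+k}\ell_b+w_\infty\,\mu\ell_b.\tag{4}$$

Thus $M_F$ maps $P_G^\circ$ into itself. Since $P_G^\circ\subseteq C$, this gives $P_G^\circ\subseteq P_F^\circ$. Proposition 2 now yields statement 2, which implies statement 3.

If $w_\infty>0$, equation (4) gives $P_GM_F\subseteq P_G^\circ\subseteq P_F^\circ$. Lemma 5 yields (a).

**Step 2: $(3)\Rightarrow(1)$.** Suppose $F$ is not a relay of $G$. Lemmas 1 and 3 give $\nu$, $\delta>0$ and $\ell=\log(\mu/\mu')$ such that

$$\nu M_F\ell<0,\qquad \nu M_G^k\ell\ge\delta\quad\text{for all }k\in\bar{\mathbb N}.\tag{5}$$

In a run game whose only crisis has marginal $\mu'$, the open set $P_G^\circ\setminus P_F$ contains $\nu$. So $F$ does not dominate $G$.

**Step 3: Proof of (b).** Starting from (5), we build a game with no panic at all under $G$. Since $\mu\ell\ge\delta$, we can choose $m\ge1$ with $M_G^m\ell>\delta/2$ pointwise. Put

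$$f_k=M_G^k\ell-\frac{k\delta}{2m},\qquad k=0,\dots,m.$$

Then $f_m>0$ pointwise, both $\nu f_k$ and $\mu f_k$ are at least $\delta/2$, and

$$M_Gf_k=f_{k+1}+\frac{\delta}{2m}\quad\text{for }k<m.\tag{6}$$

For each $f_k$ that takes a negative value, Lemma 3 gives a crisis whose log-likelihood ratio is a positive multiple of $f_k$. These include $f_0$. Discard duplicates, and take any run game with these crises.

In this game, $\bar C=\{\eta:\eta f_k\ge0\text{ for all }k\le m\}$. Equation (6) gives $\bar CM_G\subseteq C$. Hence $P_G^\circ=C$ and $P_FM_G\subseteq P_G^\circ$. By Lemma 5 with the roles exchanged, at almost every cost $K_n(F)\subseteq K_n(G)$ for all large $n$.

By (5), $\nu\in P_G^\circ\setminus P_F$, so the inclusion is eventually strict. Every sample has positive probability, which proves (b).

**Step 4: $(1)\Leftrightarrow(4)$.** If $F$ is a relay, apply (a) to $F_\varepsilon$. If it is not, then $F_\varepsilon$ is not a relay for small $\varepsilon$, because the relays form a closed set. Apply (b) to $F_\varepsilon$. ∎

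### A.5 Proof of Theorem 2

We use the method of types. In state $\theta$, a feasible frequency $\nu$ has probability between $(n+1)^{-|S|}e^{-nD(\nu\|\mu_\theta)}$ and $e^{-nD(\nu\|\mu_\theta)}$. In particular, $\Pr(E(\nu_x)>\tau)\le e^{-n\tau+o(n)}$.

Fix $\tau$ with $\kappa(G)<\tau<\kappa(F)$. If $\nu\in\bar C$ and $E(\nu)\le\tau$, then $\nu\notin Z_F$, which means that $\nu M_F\in P_F^\circ$. Lemma 5 gives

$$\Pr\big(K_n(G)\setminus K_n(F)\big)\le e^{-n\tau+o(n)}.$$

Exchanging the roles and using any level below $\kappa(G)$ gives

$$\Pr\big(K_n(F)\setminus K_n(G)\big)\le e^{-n\kappa(G)+o(n)}.$$

For the matching lower bound, let $\nu^*$ attain $\kappa(G)$, with $\nu^*M_G^k\ell_b\le0$. By nondegeneracy and the density of $C$ in $\bar C$, some $\nu'\in C$ has $\nu'M_G^k\ell_b<0$.

For small $t>0$, the point $\nu=(1-t)\nu^*+t\nu'$ lies in $C\setminus P_G$ and has $D(\nu\|\mu)<\tau$. Hence $\nu\in P_F^\circ\setminus P_G$. Proposition 2 gives

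$$\Pr\big(K_n(F)\setminus K_n(G)\big)\ge e^{-nD(\nu\|\mu)-o(n)}.$$

Let $t\to0$. Since $\tau>\kappa(G)$, the three bounds prove the theorem. ∎

### A.6 Proof of Theorem 3

**Part 1.** Almost every $\nu$ lies in some cell $C^\theta$. By Lemma 4(i), running is forced under $G$ if $\theta$ is a crisis, and staying is sustainable under $F$ if $\theta$ is safe.

If $\theta$ is fragile, the forecasts under a broadcast remain on the segment from $\nu$ to $\mu_\theta$, which lies in $C^\theta$. Staying is then sustainable by Lemma 4(i) and (ii).

**Part 2.** Sufficiency follows from part 1. For necessity, suppose $F$ is not a broadcast. For $v\in V$, write $y=vM_F$ and $z=vM_G$.

The vectors with $y=z$ form a proper subspace of $V$. Those with $y\in[0,\infty)v$ lie in finitely many proper subspaces. Choose $v$ outside all of these, scaled so that $\nu=\mu+v\in\Delta(S)$.

Suppose first that $z\in[0,\infty)v$. By (1), all forecasts from $\nu$ under $G$ lie on the segment $[\mu,\nu]$, while $\nu M_F$ does not. So $F$ is not a relay of $G$, and Theorem 1 supplies a two-state game.

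Now suppose that neither $y$ nor $z$ lies in $[0,\infty)v$. We cannot have both $y\in\operatorname{conv}\{0,v,z\}$ and $z\in\operatorname{conv}\{0,v,y\}$. The two hulls would then coincide, and comparing their extreme points would give $y=z$. So we can write $\{y,z\}=\{p,q\}$ with $p\notin\operatorname{conv}\{0,v,q\}$.

Lemma 3 gives a marginal $\mu_p$ such that $f_p=\log(\mu_p/\mu)$ satisfies

$$(\mu+p)f_p>0,\qquad \nu f_p<0,\qquad(\mu+q)f_p<0.$$

Since $q\notin[0,\infty)v$, there is $\varphi$ with $\mu\varphi=0$ and $v\varphi<0<q\varphi$. Let $\mu_q=\mu(1+t\varphi)$, so that $f_q=\log(\mu_q/\mu)=t\varphi+O(t^2)$. For small $t>0$,

$$(\mu+q)f_q>0,\qquad \nu f_q<0,\qquad(\mu+p)f_q<(\mu+p)f_p.$$

Take three states with marginals $\mu$, $\mu_p$ and $\mu_q$. Their cells contain $\nu$, $\mu+p$ and $\mu+q$, respectively. Make the state whose cell contains $\nu M_F$ a crisis, and make the state whose cell contains $\nu M_G$ safe.

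By Lemma 4(i), running is forced at $\nu$ under $F$ and staying is sustainable at $\nu$ under $G$. Both properties are open, so $F$ does not dominate $G$. ∎

### A.7 Proof of Theorem 4

Cells, marginals, channels and best replies refer to $\theta^*$. Call a frequency *regular* if neither it nor any of its iterated forecasts, under $F$ or under $G$, has log-likelihood ratio zero against a crisis. Each of these countably many linear functions is positive at the agent's marginal, so almost every frequency is regular. In the games constructed below, the payoff in a crisis is $-a_i$.

**Part 1.** Let $B(a)$ be the best reply when all others play $a$. Let $T_F(\nu)$ be the first $k\ge0$ with $\nu M_F^k\notin C$. At a regular $\nu$, Lemma 4 shows that $a^\pm(\nu;F)$ equals $B^{T_F(\nu)}(0)$ if $T_F(\nu)<\infty$, and equals $\bar a$ otherwise. The sequence $B^k(0)$ is nondecreasing and bounded by $\bar a$.

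If $M_F$ is a mixture of $I$, $M_G$ and $\Pi$, then $\nu M_F^k\in\operatorname{conv}\{\nu,\dots,\nu M_G^k,\mu\}$. Hence $T_F\ge T_G$, and $F$ dominates $G$.

Otherwise, Lemma 2, applied as in the proof of Lemma 1, gives $\nu$ with $\nu M_F\notin\operatorname{conv}\{\nu,\nu M_G,\mu\}$. Lemma 3 gives a crisis for which $T_F=1$ and $T_G\ge2$ near $\nu$. Take actions $\{0,1,2\}$ and

$$u_i(a,\theta^*)=-\Big(a_i-1-\min_{j\ne i}a_j\Big)^2.$$

At regular frequencies near $\nu$, the limiting action is $1$ under $F$ and $2$ under $G$.

**Part 2.** Suppose the mixture condition holds. By Bayes' rule, it also holds with the agents exchanged. Let $P_i^\circ$ be the set of frequencies of agent $i$ that lie in their cell together with all their iterated forecasts under $G$.

These sets contain the marginals, are closed under countable mixtures, and are mapped into each other by the channels of $G$. They are therefore mapped into each other by the channels of $F$. By Lemma 4, staying is sustainable under $F$ on $P_i^\circ$, and running is forced under $G$ at every regular frequency outside $P_i^\circ$. So $F$ dominates $G$.

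Suppose the condition fails. On the spaces of zero-sum vectors, with the inner products of Section A.1, $M_{21}^G$ is the adjoint of $R=M_{12}^G$. Hence $T=M_{12}^GM_{21}^G$ is self-adjoint and has the same kernel as $R$. Lemma 2 gives $v$ such that $vM_{12}^F$ is not a mixture of $0$ and the vectors $vT^kR$.

Give agent 1 any full-support crisis marginal other than $\mu_1$. Scale $v$ so that $\nu=\mu_1+v$ is a distribution lying in a ball around $\mu_1$ contained in $C_1$. By (1), every $\nu T^k$ lies in $C_1$.

Use Lemma 3 to choose agent 2's crisis marginal so that every $\nu T^kR$ lies in $C_2$, while $\nu M_{12}^F\notin\bar C_2$. By Lemma 4, staying is sustainable at $\nu$ under $G$ and running is forced there under $F$. So dominance fails.

**Part 3.** Suppose $M_{ij}^F=t_{ij}M_{ij}^G+(1-t_{ij})\Pi_{ij}$ with $t_{ij}\in[0,1]$. We claim that

$$a_i^-\big(\mu_i+t(\nu-\mu_i);F\big)\ge a_i^+(\nu;G)$$

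for every $i$, every $t\in[0,1]$, and every $\nu$ that satisfies the regularity condition for $G$. We induct on the least $m$ with $\rho^m\|\nu-\mu_i\|<r$.

The case $m=0$ is Lemma 4(ii). For the inductive step, if $\nu\notin C_i$, the right side is zero by Lemma 4(iii). Otherwise $\nu_t=\mu_i+t(\nu-\mu_i)$ lies in $C_i$, and

$$\nu_tM_{ij}^F=\mu_j+t\,t_{ij}\,(\nu M_{ij}^G-\mu_j).$$

The inductive hypothesis applies to each $\nu M_{ij}^G$. Lemma 4(i) and the monotonicity of $B_i$ complete the step. Taking $t=1$ gives dominance.

Finally, suppose the condition fails for a pair $(i,j)$. Apply Lemma 2 as in part 2, with $\mathcal G$ the constants in $[0,1]$. This gives $v$ with $vM_{ij}^F\notin[0,1]\,vM_{ij}^G$.

As in part 2, scale $v$ and choose a crisis so that $\nu=\mu_i+v\in C_i$, $\nu M_{ij}^G\in C_j$ and $\nu M_{ij}^F\notin\bar C_j$. The remaining agents receive any admissible crisis marginals.

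Take binary actions. In $\theta^*$, let action $1$ be strictly dominant for everyone but $i$, and let $i$ want to match $j$. Lemma 4 gives $a_i^-=1$ under $G$ and $a_i^+=0$ under $F$ on a neighborhood of $\nu$. So $F$ does not dominate $G$. ∎
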